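# Removing Slater's Condition from Strong Regret and Constraint Violation Bounds via a Black-box Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much Slater's condition is worth in episodic constrained Markov decision processes (CMDPs) when errors may not cancel across episodes. For a fixed CMDP, it is worth only a logarithmic factor, whatever the function approximation. Our reduction, Level Descent, takes any base learner with a known high-probability bound $O(K^\alpha)$, $\alpha\ge 1/2$, on strong regret and violation over $K$ episodes. The base learner may assume a constant feasibility gap and a known safe policy. It must accept copies of the CMDP with affinely transformed signals and one extra action bit. The reduction achieves $O(K^\alpha\Lambda^{1-\alpha})$ on every feasible instance, where $\Lambda=1+\log_2\min\{K,1+1/\rho\}$ and the gap $\rho$ is unknown and may be zero. For $\alpha=1/2$, a lower bound shows that this factor is optimal up to $\sqrt{\log\log K}$. For linear CMDPs with the standard normalization, we obtain $\widetilde O(\sqrt K)$ bounds for any number of constraints, without Slater's condition and with at most one mirror-descent update per episode. If the initial state varies and errors are measured at each initial state, the best general conversion of a $\sqrt K$ bound is instead $\Theta(\min\{\sqrt K/\rho,K^{3/4}\})$ for known $\rho$.

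## 1. Introduction

In a CMDP, an agent maximizes expected reward while keeping expected utilities above given thresholds (Altman, 1999). The usual regret and violation are signed sums, so a learner can score well by alternating between unsafe and overly cautious policies. The *strong* metrics of Efroni et al. (2020) prevent this by summing only positive errors.

Many algorithms for these metrics assume Slater's condition: some policy exceeds every threshold by a gap $\rho>0$. Their bounds grow polynomially in $1/\rho$, and they often need to be told $\rho$ or a safe policy. For linear CMDPs, Peng et al. (2026) report strong regret $\widetilde O(\sqrt K/\rho)$ when $\rho$ is known and $\widetilde O(\sqrt K/\rho^2)$ otherwise. To treat $\rho=0$, they lower the threshold by $K^{-1/4}$, which creates a gap and gives $\widetilde O(K^{3/4})$. They ask whether $\sqrt K$ is possible. Zhou (2026) attains it for single-constraint linear CMDPs with a different algorithm.

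Lowering the threshold works for any algorithm but loses a power of $K$. The known $\sqrt K$ results are each designed for one model. This leaves a broader question:

*Can Slater's condition be removed from an arbitrary learning algorithm without changing its rate?*

The answer is yes for a fixed CMDP, and in general no when the initial state varies.

| Setting | Bound obtained from a $\sqrt K$ base learner | Lower bound |
|---|---|---|
| Strong metrics, fixed CMDP | $\sqrt{K\Lambda}$, with $\rho$ unknown | $\sqrt{K\Lambda}$ |
| Weak regret, changing episodes | regret $\sqrt K$, violation $\sqrt K\log K$ | not studied |
| Strong metrics, changing initial state | $\min\{\sqrt K/\rho,K^{3/4}\}$, with $\rho$ known | same order |

*Table 1.* The price of a small or zero gap, omitting confidence factors. The base learner needs a known bound on the constant-gap instances of Section 3. Each lower bound holds for a particular class on which such a base learner exists.

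Our contributions are as follows.

- **A general reduction.** For a fixed CMDP, Level Descent removes the gap, knowledge of the gap and the safe policy from the requirements of any base learner satisfying Assumption 3.3. It preserves the exponent of $K$ and the use of Markov policies (Theorem 5.1).
- **Optimality.** On a suitable class, every learner pays a factor of order $\sqrt\Lambda$ over the constant-gap rate (Theorem 5.2).
- **Single-loop policy optimization.** For linear CMDPs with the standard normalization and a fixed initial state, we obtain a model-free $\widetilde O(\sqrt K)$ algorithm for any number of constraints, without Slater's condition (Theorem 5.3).
- **Changing episodes.** A second reduction handles weak regret under adversarial rewards (Theorem 5.5). For strong regret with varying initial states, the rates $\sqrt K/\rho$ and $K^{3/4}$ cannot be improved in general (Theorem 5.6).

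## 2. Related Works

Efroni et al. (2020) obtain $\widetilde O(\sqrt K)$ strong bounds for tabular CMDPs by solving a linear program in each episode, which needs no gap. The tabular policy optimization methods of Müller et al. (2024), Stradi et al. (2025) and Zuo et al. (2026) assume Slater's condition. So do the last-iterate results of Tran et al. (2026) for function approximation.

For linear CMDPs, Kitamura et al. (2025) keep every episode feasible, given a strictly safe policy. Ghosh et al. (2024) and Yu et al. (2026) bound weak regret and strong violation without Slater's condition. Zhou (2026) bounds both strong metrics by $\widetilde O(d^{5/2}H^2\sqrt K)$ for one constraint, using a price search inside each episode. These results concern particular models. The closest general conversion is the threshold relaxation of Peng et al. (2026, Section 5.3).

Slack variables and exact penalties are classical in optimization, as are level-set methods (Lemaréchal et al., 1995). Our step rule is a variant of the inexact root-finding method of Aravkin et al. (2019), which also approaches the optimal value from the infeasible side. In our setting every query is executed and charged without cancellation, and we determine the resulting cost. Paying for a restart with negative regret, as in Theorem 5.5, is related to Agarwal et al. (2017) and to the Slater-free analysis of online convex optimization by Sinha and Vaze (2024).

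## 3. Problem Formulation

A CMDP $M$ has states $\mathcal S$, finitely many actions $\mathcal A$, horizon $H$, a fixed initial distribution and kernels $P_h$. Each step emits an observed random vector $u_h=(u_{0,h},\dots,u_{m,h})\in[0,1]^{m+1}$. Coordinate $0$ is the reward and the others are utilities. We normalize values as
$$J_i(\pi)=\frac1H\,\mathbb E_\pi\sum_{h=1}^H u_{i,h}\in[0,1].$$
Multiplying by $H$ gives the scale of Peng et al. (2026). As usual, the set $\mathcal J$ of value vectors of randomized Markov policies is convex, and we assume it is closed.

Given thresholds $b_i\in[0,1]$, let
$$\mathrm{OPT}=\max\{J_0(\pi):J_i(\pi)\ge b_i\ \ \forall i\in[m]\},\qquad \rho=\max_\pi\min_{i\in[m]}\,(J_i(\pi)-b_i).$$
We assume feasibility, that is, $\rho\ge0$, and read $1/0$ as $\infty$.

**Performance metrics.** Write $v(\pi)=\max_{i\in[m]}(b_i-J_i(\pi))_+$. If $\pi_k$ is played in episode $k$, then
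$$\mathcal R_+(K)=\sum_{k=1}^K(\mathrm{OPT}-J_0(\pi_k))_+,\qquad \mathcal V_+(K)=\sum_{k=1}^K v(\pi_k).$$
We call $\mathcal L=\mathcal R_++\mathcal V_+$ the *loss*. The weak regret $\mathcal R$ omits the positive part. The following fact is Lemma 5.4 of Peng et al. (2026) in our notation.

**Lemma 3.1.** *If $\rho>0$, every policy satisfies $J_0(\pi)-\mathrm{OPT}\le v(\pi)/\rho$. Hence $\mathcal R_+\le\mathcal R+\mathcal V_+/\rho$.*

*Proof.* Mix $\pi$ with a policy attaining $\rho$, giving the latter weight $v(\pi)/(v(\pi)+\rho)$. The mixture is feasible, and its reward is lower by at most this weight. For the second claim, use $x_+=x+(-x)_+$. ∎

**Definition 3.2 (Lift).** A lift of $M$ is given by a finite set $\Sigma$, affine maps $T_\sigma:[0,1]^{m+1}\to[0,1]^{m'+1}$ for $\sigma\in\Sigma$, and $m'$ thresholds. Its actions are pairs $(a,\sigma)$. It has the transitions of $M$, which ignore $\sigma$, and it emits $T_\sigma(u)$ when $M$ emits $u$. Its learner may also observe $u$.

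A learner for a lift runs on $M$ by discarding $\sigma$, and Markov policies remain Markov. Our algorithms use $\Sigma=\{0,1\}$ and two kinds of lift.

- **Level lift $M[\ell]$**, for $\ell\in[0,1]$. Put $t=(\ell,b_1,\dots,b_m)$. The reward is $1-\sigma$. For $i=0,\dots,m$, there is a constraint with signal $(u_i+2\sigma)/3$ and threshold $t_i/3$.
- **Penalty lift with price $L\ge1$.** The reward is $(u_0/L+1-\sigma)/2$. For $i\in[m]$, there is a constraint with signal $(u_i+2\sigma)/3$ and threshold $b_i/3$.

For $m=1$ and $i\in\{0,1\}$, let $M[\ell,i]$ be the penalty lift, with $L=4$, of the problem "maximize $J_i$ subject to $J_{1-i}\ge t_{1-i}$".

In all these lifts, **every policy with $\sigma\equiv1$ is safe with margin at least $1/3$**. A tabular CMDP stays tabular. A linear CMDP stays linear after appending $(1,\sigma)$ to its features.

Fix $\delta\in(0,1)$ and set $\delta_0=\delta/(320(1+\log_2K))$.

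**Assumption 3.3 (Base learner).** There are known $c\ge\sqrt{\log(6/\delta_0)}$, $\alpha\in[1/2,1]$ and $\zeta\ge0$ with the following property. For each $n\le K$, an $n$-episode run of the base learner has loss at most
$$B(n)=cn^\alpha+\zeta n$$
with probability at least $1-\delta_0$. This holds either

- **(A)** on every $M[\ell]$, or
- **(B)** when $m=1$, on every $M[\ell,i]$.

Case (B) admits learners that handle only one constraint. The term $\zeta n$ allows approximation error, and logarithms of $K$ can be absorbed in $c$. By Lemma 3.1, bounds on weak regret and strong violation suffice.

## 4. Level Descent

With $t=(\ell,b_1,\dots,b_m)$, define the deficits
$$D(\pi;\ell)=\max_{0\le i\le m}(t_i-J_i(\pi))_+,\qquad D(\ell)=\min_\pi D(\pi;\ell).$$
Then $\mathrm{OPT}$ is the largest zero of $D$. Whenever $\ell\ge\mathrm{OPT}$, an episode of $\pi$ has loss at most $2D(\pi;\ell)$. The algorithm therefore lowers $\ell$ toward $\mathrm{OPT}$ without crossing it.

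Let $\bar\sigma_k$ and $\bar u_{i,k}$ be the averages of the bit and of signal $i$ over the steps of episode $k$.

---

**Level Descent**

**Initialization:** level $\ell=1$, run length $n=1$, gain $\gamma=1$, counter $s=0$.

**Repeat until $K$ episodes have been played:**

1. Set $\varepsilon=8B(n)/n$ and call Test$(\ell,n)$.
2. If the answer is **low**, double $n$ and set $s=0$.
3. If the answer is **high**, set $\ell\leftarrow(\ell-\gamma\varepsilon)_+$ and increase $s$ by one. If now $s=40$, double $\gamma$ and set $s=0$.

**Test$(\ell,n)$ in case (A).** Run a fresh base learner on $M[\ell]$ for $n$ episodes. Answer high if $\frac2n\sum_k\bar\sigma_k\ge2\varepsilon$, and low otherwise.

**Test$(\ell,n)$ in case (B).** For $i=0,1$, run a fresh base learner on $M[\ell,i]$ for $n$ episodes, aborting once $\sum_k\bar\sigma_k>31n\varepsilon$. A run *passes* if it is not aborted and $\frac1n\sum_k\bar u_{j,k}\ge t_j-9\varepsilon$ for $j=0,1$. Answer low if some run passes, and high otherwise.

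---

**One-sided search.** Bisection on $\ell$ would be too costly. Every level below $\mathrm{OPT}$ has zero deficit, so the test cannot reveal how much reward such a level gives up.

**Adaptive gain.** When $\rho$ is small, $D$ can be nearly flat, and steps of size $\varepsilon$ are too short. Forty consecutive high answers certify that $D$ is flat. Convexity then makes steps of twice the length safe.

**Comparison with penalty methods.** A penalty of order $1/\rho$ multiplies the learning error by $1/\rho$. Here every problem given to the base learner has a constant gap. The true gap affects only how often $\gamma$ doubles.

## 5. Theoretical Results

### 5.1. Main Results for a Fixed CMDP

**Theorem 5.1.** *Let $M$ be feasible and let Assumption 3.3 hold. With probability at least $1-\delta$, Level Descent satisfies*
$$\mathcal R_+(K)+\mathcal V_+(K)\le C\left(cK^\alpha\Lambda^{1-\alpha}+\zeta K\right),\qquad \Lambda=1+\log_2\min\{K,1+1/\rho\},$$
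*where $C$ is an absolute constant. The algorithm is given neither $\rho$ nor a feasible policy.*

Consequently, on a class closed under our lifts, the same exponents $\alpha\ge1/2$ are attainable, up to logarithms, under three assumptions: a known safe policy with constant margin, a constant gap, and feasibility alone. For example, the safe learner of Kitamura et al. (2025), for linear CMDPs with known signals, can be used in case (B) with the policy $\sigma\equiv1$ as its baseline.

The next theorem shows that the factor $\sqrt\Lambda$ is necessary, even if the base learner handles every constant-gap lift.

**Theorem 5.2.** *Let $A,K$ be positive integers and $\rho\ge0$, with*
$$N:=\left\lfloor\log_2\min\{1/\rho,(K/A)^{1/4}\}\right\rfloor-3\ge1.$$
*There is a finite class of CMDPs with $H=m=1$ and gap $\rho$ such that:*

*(a) For every lift, $n$ and $\delta$, one learner has loss at most $51\sqrt{An\log(2/\delta)}$ over $n$ episodes, with probability at least $1-\delta$, on each lifted member whose gap is at least $1/3$.*

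*(b) Every learner has $\mathcal L(K)>\frac1{16}\sqrt{ANK}$ with probability greater than $1/10$ on some member.*

For $K\ge A^2$ we have $N=\Theta(\Lambda)$. At constant confidence, Theorem 5.1 and part (a) then give $O(\sqrt{ANK\log\log K})$, which nearly matches part (b).

We now return to linear CMDPs. We assume known features with $\|\phi(x,a)\|_2\le1$, mean signals $\langle\phi,\theta_{i,h}\rangle$ with $\|\theta_{i,h}\|_2\le\sqrt d$, and kernels $P_h(\cdot|x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle$. We use the standard normalization $\|\int f\,d\mu_h\|_2\le\sqrt d$ for all $|f|\le1$.

**Theorem 5.3.** *For feasible linear CMDPs as above, with a fixed initial state and $m$ constraints, there is a polynomial-time model-free algorithm with*
$$\mathcal R_+(K)+\mathcal V_+(K)=\widetilde O\big(\sqrt{d^3H^3K}\big)$$
*with probability at least $1-\delta$. It plays Markov policies. Each episode uses one backward evaluation pass per signal and at most one mirror-descent update. The bound depends only logarithmically on $m$ and $|\mathcal A|$.*

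In unnormalized values this is $\widetilde O(\sqrt{d^3H^5K})$. It answers the question of Peng et al. (2026) within their single-loop template. Compared with Zhou (2026), it allows many constraints, needs no inner search and saves a factor $d$. Zhou's bound is smaller by $\sqrt H$ and holds under a weaker normalization of $\mu_h$.

Theorems 5.2 and 5.3 are proved in Appendices B and C.

### 5.2. Proof of Theorem 5.1

We first state what a test provides. The proof is in Appendix A.

**Lemma 5.4.** *Let Assumption 3.3 hold, and let $n\le K$ and $\varepsilon=8B(n)/n$. Suppose $\mathrm{OPT}\le\ell\le1$ and $D(\ell)\le20\varepsilon$. With probability at least $1-4\delta_0$:*

1. *Test$(\ell,n)$ lasts at least $n$ episodes and has loss at most $500n\varepsilon$.*
2. *A high answer implies $D(\ell)\ge\varepsilon$, and a low answer implies $D(\ell)\le10\varepsilon$.*

Call a test *good* if these conclusions hold. For the last test, imagine that it runs to completion.

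**The deficit function.** Since $\mathcal J$ is convex, $D$ is convex. It is also nondecreasing, with $D(\mathrm{OPT})=0$. For $\ell>\mathrm{OPT}$,
$$D(\ell)\le\ell-\mathrm{OPT}\le(1+1/\rho)D(\ell).\tag{1}$$
The first inequality uses an optimal policy. The second applies Lemma 3.1 to a policy attaining $D(\ell)$, and is vacuous if $\rho=0$. Convexity also gives
$$\gamma D(\ell)\le\ell-\mathrm{OPT}\quad\Longrightarrow\quad\gamma D(\ell')\le\ell'-\mathrm{OPT}\quad\text{for all }\ell'\in[\mathrm{OPT},\ell].\tag{2}$$

**Invariants.** We claim that, while all earlier tests are good, each test starts with
$$D(\ell)\le20\varepsilon,\qquad\gamma D(\ell)\le\ell-\mathrm{OPT}.\tag{3}$$
The second inequality includes $\ell\ge\mathrm{OPT}$. Initially, (3) follows from $\varepsilon\ge8$ and (1).

After a low answer, $D(\ell)\le10\varepsilon$. Doubling $n$ reduces $\varepsilon$ by at most a factor two, so (3) persists.

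After a high answer,
$$\gamma\varepsilon\le\gamma D(\ell)\le\ell-\mathrm{OPT}.\tag{4}$$
The new level is therefore at least $\mathrm{OPT}$. Monotonicity and (2) preserve (3) with the same $\gamma$.

Suppose this answer completes a group of forty, and let $\ell_0$ be the level at the start of the group. The level has fallen by $40\gamma\varepsilon$, and $D(\ell_0)\le20\varepsilon$. Hence
$$\ell_0-\mathrm{OPT}\ge40\gamma\varepsilon\ge2\gamma D(\ell_0).$$
By (2), the second invariant holds at the current level with $2\gamma$. This proves the claim.

**Counting tests.** Length $n=2^j$ is used only after $1+2+\dots+2^{j-1}$ episodes have been played. Thus $n\le K$ and $\varepsilon\ge1/K$ throughout. At every high answer, (1) and (4) give
$$\gamma\le\min\{K,1+1/\rho\}.$$
So at most $\Lambda$ groups of forty are completed. Outside these groups, each value of $n$ has at most forty tests: at most 39 high ones, and one that is low or unfinished.

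At most $80(1+\log_2K)$ tests are therefore begun while all earlier ones are good. By Lemma 5.4 and a union bound, all tests are good with probability at least $1-\delta$.

**Summing the loss.** A good test costs at most $4000B(n)$. The tests outside completed groups satisfy
$$\sum n^\alpha\le40\sum_{2^j\le K}2^{j\alpha}\le140K^\alpha.$$
The completed groups contain at most $40\Lambda$ tests, whose values of $n$ sum to at most $K$. By Hölder's inequality, they satisfy $\sum n^\alpha\le(40\Lambda)^{1-\alpha}K^\alpha$. Finally, $\sum n\le2K$ over all tests. These three bounds prove the theorem. ∎

### 5.3. Results Beyond a Fixed CMDP

Now episode $k$ takes place in a feasible CMDP $M_k$. The sequence is fixed in advance and has common state and action spaces. This covers oblivious adversarial signals and changing initial states.

We first consider weak regret against a fixed sequence of policies $\pi_k^\circ$, each feasible in $M_k$. In the next theorem, "violation" may mean either $\mathcal V_+$ or the signed quantity $\max_i\sum_k(b_i-J_i(\pi_k))$, used consistently.

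**Theorem 5.5.** *Let $B\ge\max\{1,\log(2/\delta_0)\}$ be known. Suppose that, for every price and starting episode, a base learner on the penalty lifts satisfies the following with probability at least $1-\delta_0$: at all times, its violation and its weak regret against $(\pi_k^\circ,\sigma\equiv0)$ are at most $B$. Then, without Slater's condition, there is a learner with weak regret at most $2B$ and violation at most $59B(1+\log_2K)$, with probability at least $1-\delta$.*

For strong regret, we compare each episode with the optimum of its own $M_k$. Here the gap has a polynomial price.

**Theorem 5.6.** *(a) Suppose every $M_k$ has gap at least a known $\rho\ge0$. Let $0<B\le K$ and $L=\min\{4/\rho,\sqrt{K/B}\}$. A run with loss at most $B$ on the penalty lifts with price $L$ has loss at most $10LB$ on the original sequence.*

*(b) Let $\rho\in[0,1/2]$ and let $K$ exceed an absolute constant. There is a class of sequences with $H=m=1$ and gap $\rho$, each obtained by varying the initial state of one CMDP, with two properties. Every lift with gap at least $1/3$ in all episodes has a learner with loss $O(\sqrt n)$ on any $n$ consecutive episodes. Yet every learner has*
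$$\mathcal L(K)\ge\tfrac1{16}\min\{\sqrt K/\rho,\;K^{3/4}\}$$
*with probability at least $0.8$ on some member.*

For $B=\Theta(\sqrt K)$, parts (a) and (b) match. They are the two rates that Peng et al. (2026) state for known $\rho$ and for $\rho=0$. The proofs are in Appendices D and E.

## 6. Limitations and Future Work

The reductions need $K$ and a valid bound for the base learner. Closure under lifts is immediate for tabular and linear models, but must be checked for assumptions placed only on value functions. The constants are large, and we report no experiments.

Our lower bounds concern $\alpha=1/2$ and specially constructed classes, so particular models may do better. We do not know whether the factor $\sqrt{\log\log K}$ between Theorems 5.1 and 5.2, or the logarithm in Theorem 5.5, is needed.

## 7. Conclusion

For a fixed CMDP, a known strong guarantee on constant-gap lifts yields the same exponent under feasibility alone. For $\sqrt K$ learners, the general price is $\sqrt\Lambda$, up to an iterated logarithm. When errors are measured separately at varying initial states, the general price for known $\rho$ becomes $\min\{1/\rho,K^{1/4}\}$.

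## A. Preliminaries and Proof of Lemma 5.4

Let $X_k\in[0,1]$ be adapted, with conditional means $\nu_k$. We use two standard inequalities:
$$\Pr\Big[\max_{j\le n}\Big|\sum_{k\le j}(X_k-\nu_k)\Big|>x\Big]\le2e^{-2x^2/n},\tag{5}$$
$$\Pr\Big[\exists j:\ \Big|\sum_{k\le j}(X_k-\nu_k)\Big|>\tfrac12\sum_{k\le j}\nu_k+2x\Big]\le2e^{-x}.\tag{6}$$
The first is the maximal Azuma–Hoeffding inequality. The second follows from Ville's inequality and the conditional bound $\mathbb E\,e^{\pm(X_k-\nu_k)/2}\le e^{\nu_k/4}$.

We also use the following consequence of Lemma 3.1.

**(P)** If two problems have the same policies and thresholds, all values within $\epsilon$ of each other, and gaps at least $1/4$, then their optimal values differ by at most $5\epsilon$.

In a lifted episode $k$, let $q_k$ be the conditional mean of $\bar\sigma_k$. Let $R_k$ and $V_k$ be the episode's strong regret and violation *in the lift*, and put $e_k=R_k+V_k$.

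**Proof of Lemma 5.4.** Write $D=D(\ell)$ and $B=B(n)=n\varepsilon/8\ge1$. Apply Assumption 3.3 and (5) to each run, continuing aborted runs hypothetically. With probability at least $1-4\delta_0$, each run has $\sum_ke_k\le B$, and all partial sums of $\bar\sigma_k$, $\bar u_{0,k}$ and $\bar u_{1,k}$ are within $B$ of the corresponding sums of conditional means. We work on this event.

**Case (A).** The optimal value of $M[\ell]$ is $1-D/2$. Thus $q_k\le D/2+R_k$, and
$$D\le D(\pi_k;\ell)\le2q_k+3V_k\le D+3e_k.$$
It follows that $|2q_k-D|\le3e_k$. The test statistic is therefore within $5B/n<\varepsilon$ of $D$, which proves part 2. The loss is at most $2(nD+3B)\le42n\varepsilon$.

**Case (B).** Consider the run on $M[\ell,i]$, and put $d_{j,k}=t_j-J_j(\pi_k)$. Its lifted reward is $\frac12+\frac18(t_i-d_{i,k}-4q_k)$. A policy attaining $D$, combined with independent bits of mean $D/2$, is feasible in the lift. Comparing with it gives
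$$d_{i,k}+4q_k\le3D+8R_k,\qquad d_{1-i,k}\le2q_k+3V_k.\tag{7}$$
Hence
$$D(\pi_k;\ell)\le3D+8e_k+2q_k.\tag{8}$$
The abort rule gives $\sum_kq_k\le31n\varepsilon+1+B\le32n\varepsilon$ over the episodes played. By (8), each run has total deficit at most $125n\varepsilon$. The two runs therefore have loss at most $500n\varepsilon$.

Since $\ell\ge\mathrm{OPT}$, no point of $\mathcal J$ exceeds $t$ strictly in both coordinates. By separation, some nonzero $\lambda\ge0$ satisfies $\langle\lambda,t-J(\pi)\rangle\ge0$ for all $\pi$. Choose $i$ with $\lambda_i\ge\lambda_{1-i}$. In that run, $d_{i,k}\ge-(d_{1-i,k})_+$, so (7) yields
$$2q_k\le3D+8e_k.\tag{9}$$
Consequently $\sum_k\bar\sigma_k\le30.5n\varepsilon+B<31n\varepsilon$. This run is not aborted, which completes part 1.

If $D<\varepsilon$, then (8) and (9) bound the total deficit of this run by $8n\varepsilon$, so it passes. Thus a high answer implies $D\ge\varepsilon$. Conversely, if a run passes, the average of its value vectors lies in $\mathcal J$ and has deficit at most $9\varepsilon+B/n\le10\varepsilon$. ∎

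## B. Proof of Theorem 5.2

**The class.** Set $b_1=1/2$, $\epsilon=\frac14\sqrt{AN/K}$ and $\Delta_i=2^i\epsilon$ for $i\in[N]$. The definition of $N$ gives $\epsilon\le2^{-N-8}$ and $\epsilon+\rho\le2^{-N-2}$.

Rewards are deterministic and utilities are Bernoulli. Three *known* arms have mean (reward, utility) pairs
$$(1,\tfrac12-\epsilon),\qquad(0,\tfrac12-\epsilon),\qquad(0,\tfrac12+\rho).$$
For $i\in[N]$ and $a\in[A]$, arm $(i,a)$ has reward $1-\Delta_i$. It is either *good*, with mean utility $\frac12$, or *bad*, with mean utility $\frac12-\epsilon$. In $M_\varnothing$, all these arms are bad. In $M_{j,a}$, exactly the arms $(i,a)$ with $i\ge j$ are good. Every member has gap $\rho$.

**Proof of (b).** Put $G=\epsilon K/4=\frac1{16}\sqrt{ANK}$. Suppose a learner has loss at most $G$ with probability at least $0.9$ on every member. Let $x_k=1-J_0(\pi_k)$. Call episode $k$ *$j$-active* if
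$$\sum_{k'\le k}(x_{k'}-\Delta_j)_+\le G.$$
This is determined before the arm is drawn in episode $k$.

In $M_{j,a}$ we have $\mathrm{OPT}\ge1-\Delta_j$. So all episodes are $j$-active with probability at least $0.9$.

In $M_\varnothing$, loss at most $G$ forces at least $K/2$ episodes to have violation at most $\epsilon/2$. Such an episode gives the third known arm probability at least $\epsilon/(2(\epsilon+\rho))\ge2\Delta_N$, so $x_k-\Delta_j\ge\Delta_N\ge2\epsilon$. These terms sum to more than $G$. Hence all episodes are $j$-active with probability at most $0.1$.

Stop the learner before its first episode that is not $j$-active. By Pinsker's inequality, the KL divergence between the stopped histories under $M_\varnothing$ and $M_{j,a}$ is at least $1$. Each pull of an arm on which the models differ contributes at most $4\epsilon^2$. The chain rule gives
$$\mathbb E_\varnothing\sum_{k\ j\text{-active}}\ \sum_{i\ge j}\pi_k(i,a)\ge\frac1{4\epsilon^2}.\tag{10}$$
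Summed over $(j,a)$, the right side equals $4K$.

We bound the summed left side along every history. Episodes that are active for no index contribute nothing. For any other episode $k$, let $j(k)$ be its smallest active index. An arm at level $i$ is counted at most $(i-j(k)+1)_+\le\Delta_i/\Delta_{j(k)}$ times. So the episode contributes at most
$$\frac{x_k}{\Delta_{j(k)}}\le1+\frac{(x_k-\Delta_{j(k)})_+}{\Delta_{j(k)}}.$$
For each $j$, the last numerators sum to at most $G$ over the episodes with $j(k)=j$. The total is at most $K+G\sum_j\Delta_j^{-1}\le5K/4$, contradicting (10).

**Proof of (a).** Fix a lift under which the true member has gap at least $1/3$. Each linear coefficient of $T_\sigma$ has magnitude at most one. Thus the lifted values of a policy differ by at most $\epsilon$ between members, and every lifted member has gap at least $1/4$.

Let $\Phi_\varnothing$ and $\Phi_j$ be the lifted optimal values for $M_\varnothing$ and $M_{j,a}$. By symmetry, $\Phi_j$ does not depend on $a$.

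Every mean vector in $M_{j,a}$ is a convex combination of those of the known arms and arm $(j,a)$. Since $T_\sigma$ is affine, some optimal lifted policy $\pi_{j,a}$ uses only these four arms. Likewise, an optimal $\pi_\varnothing$ uses only known arms. Together with (P), this gives
$$\Phi_\varnothing\le\Phi_N\le\dots\le\Phi_1\le\Phi_\varnothing+5\epsilon.$$

Set $\iota=\log(2/\delta)$, $s=\sqrt{A\iota/n}$ and $Y=\lfloor(\Phi_1-\Phi_\varnothing)/s\rfloor\le5\epsilon/s$. For $y\in[Y]$, let $j_y$ be the largest $j$ with $\Phi_j\ge\Phi_\varnothing+ys$.

The learner tries the candidates $\pi_{j_y,a}$ for $y=Y,\dots,1$ and, within each $y$, for $a=1,\dots,A$. It abandons a candidate when the log-likelihood ratio of "bad" to "good", on fresh pulls of arm $(j_y,a)$, exceeds $\iota$. If the list is exhausted, it plays $\pi_\varnothing$.

Let $\Phi$ be the true optimal value and $y^*=\lfloor(\Phi-\Phi_\varnothing)/s\rfloor$. If $y^*\ge1$, one candidate with index $y^*$ has a good arm. By Ville's inequality, the first candidate with a good arm is abandoned with probability at most $\delta/2$. Outside this event, every policy played is feasible, with value at least $\Phi-s$, in the model for which it was designed.

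Let $w_k$ be the probability of pulling the current candidate's arm if that arm is bad, and zero otherwise. The loss is then at most $ns+2\epsilon\sum_kw_k$. If $Y=0$, the sum vanishes.

Otherwise, let $Z$ be the total log-likelihood ratio collected on bad candidates. At all times $Z\le AY(\iota+1)$. One bad pull multiplies $e^{-Z/2}$ by a factor with mean
$$\tfrac12\big(\sqrt{1-2\epsilon}+\sqrt{1+2\epsilon}\big)\le1-\epsilon^2/2.$$
So $\exp(-Z/2+\epsilon^2\sum_kw_k/2)$ is a supermartingale. With probability at least $1-\delta/2$,
$$\epsilon^2\sum_kw_k\le2\iota+AY(\iota+1)\le5AY\iota.$$
The loss is at most $ns+50A\iota/s=51\sqrt{An\iota}$. ∎

## C. Proof of Theorem 5.3

By Theorem 5.1, it suffices to give a base learner for $M[\ell]$ with loss $\widetilde O(\sqrt{d^3H^3n})$. The actor responds to predicted violations, as in Stradi et al. (2025) and Peng et al. (2026). The critic uses frozen bonuses and contracted features, following Sherman et al. (2024) and Cassel and Rosenberg (2024).

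**Epochs.** Let $\phi_h^\tau=\phi(x_h^\tau,a_h^\tau)$ and $G_{k,h}=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$. An epoch begins at $k=1$ and whenever $\det G_{k,h}>2\det\bar G_h$ for some $h$. At its start, set $\bar G_h=G_{k,h}$ for all $h$ and reset the policy to uniform. There are at most $E=1+dH\log_2(1+n)$ epochs. Within each, $\bar G_h\preceq G_{k,h}\preceq2\bar G_h$.

**Critic.** For a large absolute constant $C_1$, put
$$\beta=C_1d\sqrt{\log(2dHnm|\mathcal A|/\delta_0)},\qquad y_h=\beta\|\phi\|_{\bar G_h^{-1}},$$
$$\chi_h=\min\{1,(2-Hy_h)_+\},\qquad \kappa_h=5(H-h+1)/H.$$
In episode $k$, for each signal $i$, start from $\hat V_{i,H+1}=0$ and compute backwards
$$w_{i,h}=G_{k,h}^{-1}\sum_{\tau<k}\phi_h^\tau\Big(u_{i,h}^\tau/H+\hat V_{i,h+1}(x_{h+1}^\tau)\Big),$$
$$\hat Q_{i,h}=\chi_h\big(\langle\phi,w_{i,h}\rangle+y_h\big)+(1-\chi_h)\kappa_h,\qquad\hat V_{i,h}(x)=\langle\pi_{k,h}(\cdot|x),\hat Q_{i,h}(x,\cdot)\rangle.$$

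**Actor.** Let $i_k$ maximize $t_i-\hat V_{i,1}(x_1)$, and let $\hat d_k$ be this maximum clipped to $[0,1]$. Play $\pi_k$ with independent bits of mean $q_k=\hat d_k/2$. If $\hat d_k>0$, update
$$\pi_{k+1,h}\propto\pi_{k,h}\exp(\eta\hat Q_{i_k,h}),\qquad\eta=\sqrt{E\log|\mathcal A|/n}.$$
Otherwise keep the policy.

**Confidence.** Let $\mathcal T_{i,h}V$ denote the mean of $u_{i,h}/H+V(x_{h+1})$ given $(x_h,a_h)$. We claim that, with probability at least $1-\delta_0/2$, for all $k,i,h$,
$$0\le\hat Q_{i,h}\le\kappa_h,\qquad0\le\hat Q_{i,h}-\mathcal T_{i,h}\hat V_{i,h+1}\le z_h:=\min\{5,\,2y_h+5H^2y_h^2\}.\tag{11}$$

After $j$ updates in an epoch, the logits of the policy are
$$\eta\big[\chi_h(\langle\phi,W\rangle+jy_h)+(1-\chi_h)j\kappa_h\big],$$
where $W$ is the sum of the weights used. Consider the fixed class of $[0,5]$-valued functions $\hat V$ obtained from parameters
$$\|w\|\le5n,\qquad\|W\|\le5n^2,\qquad0\preceq\bar G^{-1}\preceq I,\qquad0\le j\le n.$$
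Perturbing $w$ and $W$ by $\xi$, and $\bar G^{-1}$ by $\xi^2$, changes $y_h$ by at most $\beta\xi$ and $\chi_h$ by at most $H\beta\xi$. Softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$, so $\hat V$ changes by at most $\mathrm{poly}(n,H,\beta,1+\eta)\,\xi$. The class therefore has a $1/n$-cover of log-size $O(d^2\log(2dnH\beta(1+\eta)))$.

We use the uniform self-normalized inequality of Jin et al. (2020, Lemma D.4). For a class bounded by $5$ with a $1/n$-cover of size $\mathcal N$, it gives, with probability at least $1-p$ and for all $k\le n$ and $V$ in the class,
$$\Big\|\sum_{\tau<k}\phi_h^\tau\big(V(x_{h+1}^\tau)-P_hV(x_h^\tau,a_h^\tau)\big)\Big\|_{G_{k,h}^{-1}}^2=O\big(d\log(1+n)+\log(\mathcal N/p)\big).$$
The signal noise obeys the same bound with $\mathcal N=1$ (Abbasi-Yadkori et al., 2011). Moreover, $\mathcal T_{i,h}V$ is linear in $\phi$ with a coefficient of norm at most $6\sqrt d$, which bounds the ridge bias. After a union bound over $i$ and $h$, our choice of $\beta$ gives
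$$|\langle\phi,w_{i,h}\rangle-\mathcal T_{i,h}\hat V_{i,h+1}|\le\beta\|\phi\|_{G_{k,h}^{-1}}\le y_h\tag{12}$$
whenever $\hat V_{i,h+1}$ is in the class or is zero.

Now induct forwards in $k$ and backwards in $h$. By induction, $\hat V_{i,h+1}$ is such a function and takes values in $[0,\kappa_{h+1}]$. The regression targets then lie in $[0,\kappa_h-4/H]$, so $\|w_{i,h}\|\le5n$. Where $\chi_h>0$ we have $y_h<2/H$, and (12) gives
$$\mathcal T_{i,h}\hat V_{i,h+1}\le\langle\phi,w_{i,h}\rangle+y_h\le\mathcal T_{i,h}\hat V_{i,h+1}+2y_h\le\kappa_h.$$
Since $1-\chi_h\le H^2y_h^2$, this proves (11). It also places $\hat V_{i,h}$ in the class, completing the induction.

**Violation in the lift.** Telescoping (11) along $\pi_k$ gives
$$3V_k\le\max_i\big(\hat V_{i,1}(x_1)-J_i(\pi_k)\big)\le\mathbb E_{\pi_k}\sum_hz_h.$$
The elliptical potential bound and $G_{k,h}\preceq2\bar G_h$ imply $\sum_ky_h(x_h^k,a_h^k)^2\le4\beta^2d\log(1+n)$. Apply Cauchy–Schwarz, and apply (6) to $\sum_hz_h/(5H)$. With additional failure probability $\delta_0/2$,
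$$\sum_kV_k=\widetilde O\big(d^{3/2}H\sqrt n+d^3H^3\big).$$

**Regret in the lift.** The weak regret is $\frac12\sum_k(\hat d_k-D(\ell))$. Episodes with $\hat d_k=0$ contribute at most zero. Let $\pi^\circ$ attain $D(\ell)$. For the other episodes, telescoping along $\pi^\circ$ and using the optimism in (11) gives
$$\hat d_k-D(\ell)\le J_{i_k}(\pi^\circ)-\hat V_{i_k,1}(x_1)\le\mathbb E_{\pi^\circ}\sum_h\big\langle\hat Q_{i_k,h}(x_h,\cdot),\ \pi_h^\circ(\cdot|x_h)-\pi_{k,h}(\cdot|x_h)\big\rangle.$$
At each state and step, exponential weights with gains in $[0,5]$ and at most $E$ epochs has regret at most $E\log|\mathcal A|/\eta+25\eta n/8$. The weak regret is thus $\widetilde O(\sqrt{dH^3n})$.

By Lemma 3.1 with gap $1/3$, the loss in the lift is at most the weak regret plus $4\sum_kV_k$. It is also at most $2n$. Using $\min\{2n,a\}\le\sqrt{2na}$ on the additive term gives loss $\widetilde O(\sqrt{d^3H^3n})$, as required. ∎

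## D. Proof of Theorem 5.5

Run the base learner in phases on the penalty lifts with prices $L=1,2,4,\dots$. End a phase as soon as its sum of $\bar\sigma_k$ reaches $11B$.

Let $Q=\sum_kq_k$ over a phase. Except with probability $2\delta_0$ per phase, the base guarantee holds and, by (6),
$$\Big|\sum_k\bar\sigma_k-Q\Big|\le Q/2+2B.$$
Hence $Q\le28B$ in every phase, and $Q\ge6B$ in every completed phase.

The regret guarantee in the lift reads
$$\sum_k\big(J_0(\pi_k^\circ)-J_0(\pi_k)\big)\le L(2B-Q),$$
with values taken in $M_k$. A completed phase thus has regret at most $-4LB$. Its regret is also at least $-K$, so $L\le K/4$. There are therefore at most $1+\log_2K$ phases, and the total failure probability is at most $\delta$.

The last phase has regret at most $2LB$. If $L>1$, the preceding phase has regret at most $-2LB$, and all earlier phases have negative regret. The total is at most $2B$.

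Finally, each original signed constraint deficit equals three times the lifted one plus $2q_k$. Under either notion of violation, a phase contributes at most $3B+2Q\le59B$. ∎

## E. Proof of Theorem 5.6

**(a)** Let $\mathrm{OPT}_k$ be the optimal value of $M_k$, and let $v_k$ be the violation of $\pi_k$ there. Comparing with an optimal policy that uses $\sigma\equiv0$ gives
$$\mathrm{OPT}_k-J_0(\pi_k)+Lq_k\le2LR_k,\qquad v_k\le2q_k+3V_k.$$
The strong regret is therefore at most $2LB$, and
$$v_k\le4e_k+\frac2L\big(J_0(\pi_k)-\mathrm{OPT}_k\big).$$
If $L=4/\rho$, Lemma 3.1 gives $v_k\le8e_k$. If $L=\sqrt{K/B}$, then $\sum_kv_k\le4B+2K/L=4B+2LB$. In both cases the loss is at most $10LB$.

**(b)** Put $g=\min\{1/\rho,K^{1/4}\}$ and $\epsilon=g/\sqrt K$. For large $K$, we have $g\ge2$, $\epsilon\le1/12$ and $\epsilon+\rho\le2/g$.

Episode $k$ starts in state $k$, and the threshold is $1/2$. The safe action has mean signals $(0,\frac12+\rho)$. The risky action has mean signals $(1,\frac12)$ on an unknown set $U\subseteq[K]$, and $(1,\frac12-\epsilon)$ elsewhere. The class consists of all $U$ that meet every interval of length $n$ in at most $2n/g+\log(10K^2)$ points.

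Given a lift with gap at least $1/3$, always play the optimal lifted policy for a state outside $U$. This has zero loss outside $U$. By (P), it has loss at most $7\epsilon$ on $U$. Over $n\le K$ consecutive episodes, the loss is at most
$$14n/\sqrt K+7\epsilon\log(10K^2)=O(\sqrt n).$$

For the lower bound, put each $k$ in $U$ independently with probability $1/g$. An interval of length $n$ contains more than $2n/g+x$ points with probability at most $e^{-x}$, by an exponential moment bound. So $U$ belongs to the class with probability at least $0.9$.

Let $w_k$ be the learner's probability of the safe action. It is independent of whether $k\in U$.

- If $w_k\ge\epsilon g/4$ and $k\in U$, the regret is at least $\epsilon g/4$. Set $X_k=1$.
- If $w_k<\epsilon g/4$ and $k\notin U$, the violation is $\epsilon-w_k(\epsilon+\rho)\ge\epsilon/2$. Set $X_k=2/g$.
- Otherwise set $X_k=0$.

The loss is at least $(\epsilon g/4)\sum_kX_k$, and each $X_k$ has conditional mean at least $1/g$. By (6), for large $K$ we have $\sum_kX_k\ge K/(4g)$ with probability at least $0.9$.

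Thus, with probability at least $0.8$, the set $U$ is in the class and the loss is at least $\epsilon K/16=g\sqrt K/16$. Averaging over $U$ gives a member with the stated property. ∎
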